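\documentclass[envcountsect,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Vb}{\overline V}
\newcommand{\Wb}{\mathcal W}
\DeclareMathOperator{\supp}{supp}

\title{Who Is Excluded? Stable Community Structures\\ and Globalization in Large Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Who Is Excluded?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which regions of the topic space are socially excluded in the community game of Li, Carrington and Marbach when the population is uneven and producers are specialized. We consider a torus of any dimension, a positive $C^1$ density of consumers, log-concave interests and strictly log-concave abilities, in the limit where each consumer's interests are narrow. A structure is stable if no small group of producers can raise the total utility by moving, possibly to a new community. The group may be any fixed fraction of the natural size of one community.

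All stable structures have the same large-scale limit, given by a Hopf--Lax formula. This limit is efficient, and it excludes every consumer outside an explicit set that does not depend on the distribution of producers. For a Baire-generic $C^1$ density the set has measure zero. Widening the reach of producers raises the total utility and, under a convexity condition, shrinks the set monotonically. When the reach covers the whole space, a fixed reweighting of consumers makes every stable structure give all regions the same limiting mean utility, at the highest feasible level.
\end{abstract}

\section{Introduction}\label{sec:intro}

A person is socially excluded when none of the available communities is worth joining. Li, Carrington and Marbach~\cite{lcm} showed that this can happen without anyone intending it. In their game, agents produce and consume content on a circle of topics. They examined a symmetric family of Nash equilibria with a uniform population and identical producers. The equilibria that leave gaps between communities survive small perturbations, and those that include everyone do not, apart from one borderline case. Their paper ends with three questions. Does exclusion persist in more general models? Can the model account for the link between globalization and exclusion reported in case studies such as~\cite{beall}? Can it be used to design policies that bring the excluded back?

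With a uniform population one cannot say \emph{who} is excluded, since every rotation of a stable structure is stable. In this paper we take an uneven population and specialized producers, and we put no restriction on the number, size or shape of the communities. We study a large society, meaning that each consumer cares only about topics within a distance $\eps\to0$ of her own. Producers have a fixed reach $R$. We assume log-concave interest and ability functions (Assumption~\ref{ass}), and we call a structure stable if no small group of producers can raise the total utility by switching or by founding a community (Definition~\ref{def:stable}).

The answer can be described in one step. Ask each producer which topic she would choose if she could have its audience to herself, and let $S$ be the set of answers. Our main result, Theorem~\ref{thm:main}, is that in the limit \emph{every} stable structure gives each producer exactly this monopoly utility, and excludes \emph{every} consumer outside $S$. This has a consequence for each of the three questions.
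\begin{enumerate}
\item[a)] Exclusion persists in every dimension, and it affects whole regions. The set $S$ does not depend on how producers are distributed. For a Baire-generic $C^1$ density of consumers, the included share tends to zero.
\item[b)] If globalization is modeled as an increase of $R$, then no producer loses from it and the total utility rises. For a non-constant $C^2$ density, $S$ is the whole space when $R$ is small, and it collapses onto the most popular topics as $R\to\infty$. Under a convexity condition the collapse is monotone, so a region that has been lost is not regained.
\item[c)] If the reach covers the whole space, then a fixed weighting of consumers in the producers' rewards makes the best egalitarian distribution of utility across regions the only stable limit.
\end{enumerate}
These results concern regions that are large compared to $\eps$. Gaps between neighboring communities, of the kind found in~\cite{lcm}, can remain inside $S$.

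The difficulty is that stability is a local condition. A small group cannot take a topic away from an established community, and if it joins that community it faces an audience that is adapted to the quality of the incumbents. A society could therefore appear to be locked into a poor assignment of producers to topics. We show that this does not happen.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:background} describes the game. Section~\ref{sec:stable} defines stability, and Section~\ref{sec:results} states the results. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

The game is due to Marbach~\cite{marbach}, who constructed Nash equilibria that include everyone on a uniformly populated circle. Carrington and Marbach~\cite{cm} found equilibria with marginalized agents, and~\cite{lcm} compared the stability of the two kinds. That paper is the closest to ours. Its mechanism, that a contested border amplifies a small shift of producers, reappears in our Lemma~\ref{lem:local}. These three papers treat equal intervals and uniform populations. We know of no earlier description of the excluded set for an uneven population.

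Relating stable states to local optima of a potential is standard in population games~\cite{sandholm}. Dean et al.~\cite{dean} characterize the stable states of users who choose among learning services, and Kiyohara, Yao and Dean~\cite{kyd} study stability and policy on a two-sided platform. In the theory of clubs, robustness to coalitions implies efficiency~\cite{clubs}, but there a coalition can form entire clubs. The groups of producers that we allow are an arbitrarily small fraction of the natural size of one community.

The idea that a wider reach concentrates activity goes back at least to Rosen~\cite{rosen} and Krugman~\cite{krugman}. Waldfogel~\cite{waldfogel} documents that media markets serve a consumer better when many others share her tastes. Our results derive effects of this kind from the stability of communities and locate the consumers who bear them.

The limit that we obtain is a Hopf--Lax formula~\cite{evans}. The set $S$ is the analogue of the set of regular Lagrangian points of the Burgers equation, which is known to be very thin for rough data~\cite{sinai}. The way we recover a topic from a producer, and conversely, by a first-order condition is taken from optimal transport with strictly convex costs~\cite{gm}. The weights in our policy come from a duality argument of the same type. Our contribution is the proof that local stability in the game forces this limit.

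\section{Background}\label{sec:background}

This section presents the game of~\cite{marbach,cm,lcm}, with population densities and two scale parameters added. The time budgets of agents are normalized to one.

\subsection{Agents and Topics}

The topics form the torus $\M=\R^d/\mathbb Z^d$, $d\ge1$. We write $\|x-y\|$ for the torus distance, $|\cdot|$ for the Euclidean norm, and $B(x,t)$ for a ball. An agent is identified with her center of interest. Consumers have a positive density $\rho$, and producers have a positive continuous probability density $\pi$. The interest of consumer $y$ in topic $x$, and the ability of producer $z$ on that topic, are
$$p(x|y)=f(\|x-y\|/\eps),\qquad q(x|z)=g(\|x-z\|/R),$$
where $0<\eps<1/2$ and $R>0$. Reading an item costs $c>0$.

\begin{assumption}\label{ass}
The functions $f,g:[0,\infty)\to[0,1]$ are Lipschitz and non-increasing, and $f(0)g(0)>c$. The function $f$ is strictly decreasing and log-concave on $[0,1)$, and it vanishes on $[1,\infty)$. On the set where $g$ is positive, it is $C^2$ with $(\log g)''<0$, and $g'(0)=0$.
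\end{assumption}

This assumption holds in all our results. It allows the linear interest function $f(s)=f_0\max\{0,1-s\}$ of~\cite{lcm}, and Gaussian or parabolic abilities. The constant ability of~\cite{lcm} is the limit $R\to\infty$.

\subsection{Community Structures and Utilities}

A community structure is a sequence $\beta=(\beta_k)_{k\ge0}$ of measures on pairs $(x,z)\in\M\times\M$ whose sum has $z$-marginal $\pi(z)\,dz$. For $k\ge1$, the measure $\beta_k$ records which producers work on which topics in community $k$, and $m_k$ denotes its mass. The measure $\beta_0$ records idle effort. Consumer $y$ gives a fraction $\alpha_k(y)\geq0$ of her attention to community $k\ge1$, where $\sum_k\alpha_k\le1$.

In units of $\eps^d$, the utility of consuming in community $k$, and the utility of producing topic $x$ there, are
\begin{align*}
U_k(y)&=\eps^{-d}\int\big[q(x|z)p(x|y)-c\big]\,d\beta_k(x,z),\\
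V_k(x,z)&=\eps^{-d}\int\big[q(x|z)p(x|y)-c\big]\alpha_k(y)\rho(y)\,dy .
\end{align*}
We put $V_0=0$. The best utilities available to a consumer and to a producer are
$$U(y)=\max\Big\{0,\sup_{k\ge1}U_k(y)\Big\},\qquad \Vb(z)=\sup_{k\ge0,\;x\in\M}V_k(x,z).$$
A consumer is \emph{included} if $U(y)>0$, and \emph{excluded} otherwise.

Unless stated otherwise, $\alpha$ is a best response to $\beta$. An included consumer gives all her attention to communities with $U_k(y)=U(y)$, which exist because $m_k\to0$, and an excluded consumer joins none. Ties may be broken in any measurable way. The structure is a \emph{Nash equilibrium} if, in addition, $V_k(x,z)=\Vb(z)$ on $\supp\beta_k$ for every $k\ge0$.

\section{Stable Community Structures}\label{sec:stable}

As observed in~\cite{marbach}, consumers and producers have the same total utility under any allocation $\alpha$:
\begin{equation}\label{eq:bilinear}
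\Wb(\alpha,\beta)=\sum_{k}\int\alpha_kU_k\,\rho\,dy=\sum_k\int V_k\,d\beta_k .
\end{equation}
When consumers respond optimally, this total is
$$W(\beta)=\max_\alpha\Wb(\alpha,\beta)=\int U\rho\,dy .$$
The function $\Wb$ is bilinear, and its partial derivatives are the agents' utilities. It therefore cannot decrease while agents flow continuously toward better options. Suppose that a few producers are displaced, that consumers react, and that the total utility is then higher than before. No such flow can lead back to the original structure. We take the absence of these displacements as the definition of stability, so that no particular dynamics has to be chosen.

The space has room for about $\eps^{-d}$ audiences of radius $\eps$. The natural size of one community is thus a mass $\eps^d$ of producers.

\begin{definition}\label{def:stable}
A \emph{$\delta$-perturbation} of $\beta$ is a structure $\beta'$ obtained by reallocating production effort of total mass at most $\delta\eps^d$. This effort may go to any topics, in existing or new communities. The structure $\beta$ is \emph{$\delta$-stable} if $W(\beta')\le W(\beta)$ for all $\delta$-perturbations $\beta'$. It is \emph{$(\delta,\theta)$-stable} if $W(\beta')\le W(\beta)+\theta\eps^d$ for all of them.
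\end{definition}

The number $\delta>0$ may be arbitrarily small, but we keep it fixed as the society grows. We also allow more perturbations than~\cite{lcm}, where a single boundary is displaced. Some founding of communities has to be allowed if the excluded set is to be determined, since otherwise the structure with no communities would be stable.

On the equilibria classified in~\cite{lcm}, our definition gives the same verdicts as their notion of neutral stability. In their equilibria with gaps, every producer has the best possible audience, so $W$ is maximal. In their unstable equilibria, moving a few producers to a neighboring community leaves $\Wb$ unchanged, after which the consumers near the border gain by switching.

\begin{proposition}\label{prop:exist}
For all $\eps$ and $\delta$ there exists a $\delta$-stable structure. Every $\delta$-stable structure is a Nash equilibrium.
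\end{proposition}
The proof is in Appendix~\ref{app:stable}.

\section{Results}\label{sec:results}

A producer of ability $q$ who has a topic to herself attracts exactly the consumers with $qp>c$. Her utility per unit of consumer density is
$$v(q)=\int_{\R^d}\big(qf(|u|)-c\big)_+\,du .$$
Let $\varphi(s)=v(g(s))$, and define
\begin{gather*}
F(x,z)=\rho(x)\,\varphi(\|x-z\|/R),\\
F^*(z)=\max_xF(x,z),\qquad W^*=\int F^*\pi\,dz .
\end{gather*}
After taking logarithms, the definition of $F^*$ is a Hopf--Lax formula with initial data $\log\rho$. The \emph{served set} is the compact set
$$S=\{x\in\M:\ F(x,z)=F^*(z)\text{ for some }z\}.$$
We call a point $x\in S$ \emph{$a$-strict} if for some $z$ we have $F(x',z)\le F(x,z)-a\|x'-x\|^2$ for all $x'$. For almost every $z$ the maximizer $X(z)$ of $F(\cdot,z)$ is unique (Lemma~\ref{lem:F}). Let $\mu$ be the measure on $\M$ given by
$$\int h\,d\mu=\int h(X(z))\,\varphi(\|X(z)-z\|/R)\,\pi(z)\,dz .$$

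Our main result states that these objects describe all stable structures.

\begin{theorem}\label{thm:main}
Let $\rho$ be $C^1$, and fix $R>0$ and $\delta>0$. Let $\eps_n\to0$, and let $\beta^n$ be any $\delta$-stable structure for $\eps=\eps_n$.
\begin{enumerate}
\item[a)] For every $\eta>0$ and all large $n$, every consumer at distance at least $\eta$ from $S$ is excluded.
\item[b)] The producers' utilities $\Vb_n$ converge uniformly to $F^*$, and the measures $U_n(y)\,dy$ of the consumers' utilities converge weakly to $\mu$. The total utility converges to $W^*$, while no structure has total utility above $W^*+O(\eps)$.
\item[c)] Suppose that $\rho$ is $C^2$ and $a>0$. There are $\ell,c_1>0$ such that, for all large $n$, the ball of radius $\ell\eps_n$ around any $a$-strict point contains a mass at least $c_1\eps_n^d$ of included consumers.
\end{enumerate}
Part b) also holds for $(\delta,\theta_n)$-stable structures with $\theta_n\to0$.
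\end{theorem}
The proof is in Appendix~\ref{app:main}.

The last sentence of the theorem also describes a process. Start from any structure, and apply $\delta$-perturbations that raise $W$ by more than $\theta_n\eps_n^d$ for as long as one exists. This stops after $O(\eps_n^{-d}/\theta_n)$ steps. However slowly $\theta_n$ tends to zero, the mean utility then tends to zero on every closed ball outside $S$.

The set $S$ does not involve $\pi$, so adding producers in an excluded region does not help its consumers. Nor is $S$ defined by a threshold on the density. Put $K=-\log\varphi$. A critical point of a $C^2$ density lies outside $S$ as soon as $\log\rho$ has a second derivative larger than $K''(0)/R^2$ there in some direction (Lemma~\ref{lem:F}). A sharply curved valley is excluded even if it is shallow and well populated. The next result shows that a typical $C^1$ population is irregular enough for exclusion to reach almost everyone.

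\begin{proposition}\label{prop:generic}
There is a residual set of positive $C^1$ densities $\rho$ for which $S$ has measure zero for every $R$. For such a density and any fixed $R$ and $\delta$, the share of consumers included in a $\delta$-stable structure tends to zero as $\eps\to0$.
\end{proposition}
The proof is in Appendix~\ref{app:generic}.

We now turn to globalization, and indicate the dependence on the reach by a subscript. The limit $\eps\to0$ is taken first, for each fixed $R$.

\begin{theorem}\label{thm:global}
Let $\rho$ be $C^2$ and not constant.
\begin{enumerate}
\item[a)] Each $F_R^*(z)$ is non-decreasing in $R$, and $W_R^*$ is strictly increasing.
\item[b)] For all small $R$ we have $S_R=\M$. For such $R$ and fixed $\delta$, the share of the consumers of any fixed ball who are included in a $\delta$-stable structure stays bounded away from zero as $\eps\to0$.
\item[c)] Every neighborhood of the set of global maximizers of $\rho$ contains $S_R$ for all large $R$. If these maximizers are non-degenerate, then $S_R$ has volume $O(R^{-2d})$.
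\item[d)] Suppose that $\varphi/|\varphi'|$ is convex on $\{s>0:\varphi(s)>0\}$. Then $S_{R'}\subseteq S_R$ whenever $R<R'$. This condition holds in every dimension for $f(s)=f_0\max\{0,1-s\}$ and $g(s)=g_0\max\{0,1-s^2\}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:global}. Under the condition in d) there is therefore a critical reach in $(0,\infty)$. Below it $S_R=\M$. Above it a non-empty open region is excluded, and this region can only grow as the total utility rises.

Finally, suppose that a planner multiplies the contribution of consumer $y$ to every producer's utility by a fixed weight $b(y)>0$. The consumers' own utilities are unchanged, and all agents still choose freely. This is the game with density $b\rho$ in place of $\rho$, and stability is understood in that game.

\begin{theorem}\label{thm:policy}
Let $\rho$ be $C^1$, and suppose that $f(0)q(x|z)>c$ for all $x,z\in\M$. There are a positive Lipschitz weight $b$ and a number $\lambda>0$ with the following properties.
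\begin{enumerate}
\item[a)] For every $\delta>0$, and every sequence of structures with $\eps_n\to0$ that are $\delta$-stable under the weight $b$, the measures $U_n\,dy$ converge weakly to $\lambda\,dy$. The total reward of the producers and the total utility of the consumers have the same limit.
\item[b)] If any sequence of structures with $\eps_n\to0$, stable or not, has $U_n\,dy$ converging weakly to a measure that is at least $\lambda'\,dy$, then $\lambda'\le\lambda$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:policy}.

\section{Conclusions}

For log-concave interests and abilities, we have identified the large-scale form of every stable community structure in a large society. The excluded region is determined by the reach of producers and the shape of the consumer population. It arises in structures that are asymptotically efficient, so better coordination among the agents would not bring utility to it. In the fully globalized case, changing the weight that consumers carry in the producers' rewards does.

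Three limitations remain. Our proof uses compactness and gives no rate in $\eps$. It does not cover structures whose margin of stability $\delta$ vanishes rapidly with $\eps$. The policy equalizes regions, and it need not close the gaps between neighboring communities. On the empirical side, the set $S$ can be computed from the distribution of interests once $f$, $g$, $c$ and $R$ are given, which makes a comparison with data possible.

\newpage
\appendix

\section{Properties of the Monopoly Utility}\label{app:F}

In this appendix we collect the properties of $v$, $\varphi$ and $F$ that we need. Here and in the next two appendices, $\rho$ is only assumed to be positive and Lipschitz. Constants may depend on $d,f,g,c,R,\rho,\pi$ and $\delta$, but not on $\eps$. Let $s_*$ be the solution of $f(0)g(s_*)=c$, so that $\varphi(s)>0$ exactly when $s<s_*$.

\begin{lemma}\label{lem:phi}
The function $v$ is convex and $C^1$, with $v'(q)=\int_{\{qf>c\}}f(|u|)\,du$. The function $u\mapsto\varphi(|u|)$ is $C^1$ on $\R^d$. The derivative of $K=-\log\varphi$ is a locally Lipschitz homeomorphism from $[0,s_*)$ onto $[0,\infty)$, and $K'(s)-\kappa s$ is non-decreasing for some $\kappa>0$.
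\end{lemma}

\begin{proof}
The integrand of $v$ is convex in $q$, and the set $\{u:qf(|u|)=c\}$ is null. This gives the first claim, and the second follows because $g'(0)=0$.

The function $(t,u)\mapsto t+\log f(|u|)$ is concave, and $t\mapsto\log(e^t-c)$ is concave and increasing on its domain. Hence $(e^tf(|u|)-c)_+$ is log-concave in $(t,u)$. Marginals of log-concave functions are log-concave~\cite{prekopa}, so $\Lambda(t)=\log v(e^t)$ is concave. We have
$$K'(s)=\Lambda'(\log g(s))\cdot(-\log g)'(s).$$
The first factor is positive, continuous and non-decreasing in $s$. The second vanishes at $0$, and its derivative has a positive lower bound on $[0,s_*]$. This gives $\kappa$, and also shows that $K''(0)$ exists. As $K(s)\to\infty$ for $s\to s_*$, the derivative $K'$ is unbounded.

Finally, for $q>c/f(0)$ the radius of the ball $\{qf>c\}$ is a concave function of $\log q$, since $-\log f$ is convex and increasing. So $v'$ is locally Lipschitz there, and therefore so is $K'$. \qed
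\end{proof}

We extend $\rho$ periodically to $\R^d$. For $x,z,u\in\R^d$ let
$$\Ft(x,z)=\rho(x)\varphi(|x-z|/R),\qquad C_R(u)=K(|u|/R),$$
with $C_R(u)=\infty$ for $|u|\ge Rs_*$. Then $\Ft\le F$, with equality when $|x-z|=\|x-z\|$. In particular, $x\in S$ if and only if $x$ maximizes $\Ft(\cdot,z)$ over $\R^d$ for some $z$. By Lemma~\ref{lem:phi}, $\nabla C_R$ is a homeomorphism from the open ball of radius $Rs_*$ onto $\R^d$. Wherever $\rho$ is differentiable, we can thus define
$$Z(x)=x-(\nabla C_R)^{-1}\big(\nabla\log\rho(x)\big).$$
We also need the monopoly utility before the limit is taken,
$$F_\eps(x,z)=\eps^{-d}\int\big(q(x|z)p(x|y)-c\big)_+\rho(y)\,dy .$$

\begin{lemma}\label{lem:F}
The following statements hold.
\begin{enumerate}
\item[a)] Let $\rho$ be differentiable at $x$. Then $\Ft(x,z)>0$ and $\nabla_x\Ft(x,z)=0$ if and only if $z=Z(x)$. Hence $x\in S$ if and only if $x$ maximizes $\Ft(\cdot,Z(x))$.
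\item[b)] For almost every $z$, the function $F(\cdot,z)$ has a unique maximizer.
\item[c)] Uniformly, $V_k\le F_\eps=F+O(\eps)$. If $\rho$ is $C^2$, then $F_\eps=F+O(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows from $\log\Ft(x,z)=\log\rho(x)-C_R(x-z)$.

For b), note that $F^*$ is positive and Lipschitz. Let it be differentiable at $z$, and let $x$ maximize $\Ft(\cdot,z)$. Then $\log F^*-\log\Ft(x,\cdot)$ has a minimum at $z$. So $\nabla C_R(x-z)=\nabla\log F^*(z)$, which determines $x$.

The inequality in c) holds because $0\le\alpha_k\le1$. For the estimates, write
$$F_\eps(x,z)=\int\big(q(x|z)f(|u|)-c\big)_+\rho(x+\eps u)\,du$$
and expand $\rho$ around $x$. The linear term integrates to zero by symmetry. \qed
\end{proof}

\section{Properties of Stable Structures}\label{app:stable}

In this appendix we bound the regret of the producers and prove Proposition~\ref{prop:exist}. Since $g$ is Lipschitz and $\eps^{-d}\int p(x|y)\rho(y)\,dy$ is bounded, the functions $V_k(x,\cdot)$ and $\Vb$ have a Lipschitz constant that does not depend on $\eps$ or on the structure.

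\begin{lemma}\label{lem:regret}
Let $\beta$ be $(\delta,\theta)$-stable, and let the measures $0\le\beta_k^-\le\beta_k$, $k\ge0$, have total mass at most $\delta\eps^d$. Then
$$\sum_{k\ge0}\int\big[\Vb(z)-V_k(x,z)\big]\,d\beta_k^-\le\theta\eps^d .$$
\end{lemma}

\begin{proof}
Let $\eta>0$. By the Lipschitz bound, there is a finite list of pairs $(k,x)$ that offers every producer $z$ at least $\Vb(z)-\eta$. Move the effort $\beta^-$ to these choices and keep $\alpha$ fixed. By~\eqref{eq:bilinear}, $W$ rises by at least the left-hand side minus $\eta\delta\eps^d$. Now let $\eta\to0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:exist}]
Take a maximizing sequence for $W$, and order the communities of each structure by mass. Then $m_k\le1/k$, so $U_k\le\eps^{-d}/k$. Along a diagonal subsequence, every $\beta_k$ with $k\ge1$ converges weakly. The limits form a structure once the remaining effort is declared idle. Each $U_k$ converges uniformly, and hence so does $U$. The limit maximizes $W$ and is therefore $\delta$-stable.

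If $\beta$ is $\delta$-stable, apply Lemma~\ref{lem:regret} with $\theta=0$ to a small multiple of $\beta$. It gives $V_k=\Vb$ almost everywhere with respect to $\beta_k$, and by continuity on all of $\supp\beta_k$. \qed
\end{proof}

\section{The Limit of the Producers' Utilities}\label{app:limit}

This appendix contains the core of the argument. Let $\beta^n$ be $(\delta,\theta_n)$-stable, where $\eps_n\to0$ and $\theta_n\to0$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which $\Vb_n$ converges uniformly to a function $\Vb_\infty$. Lemma~\ref{lem:F}~c) gives $\Vb_\infty\le F^*$, and our aim is a matching lower bound. We often omit the index $n$.

Let $\gamma_n=\sum_{k\ge1}\beta^n_k$. We call $\bar x\in\M$ \emph{regular} if there is an $N$ such that, for infinitely many $n$,
\begin{equation}\label{eq:regular}
\gamma_n\big(B(\bar x,t)\times\M\big)\le Nt^d\qquad\text{for all }t>0 .
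\end{equation}
By the Hardy--Littlewood maximal inequality, for each $n$ the points that violate~\eqref{eq:regular} have measure $O(1/N)$. Hence almost every point is regular.

Fix a regular point $\bar x$ and a subsequence along which~\eqref{eq:regular} holds. If $U_j(y)\ge0$ for some $y\in B(\bar x,\ell\eps)$, then
\begin{equation}\label{eq:mass}
c\,m_j\le\beta_j\big(B(y,\eps)\times\M\big)\le N(\ell+1)^d\eps^d .
\end{equation}
So all communities that compete near $\bar x$ have mass $O(\eps^d)$.

For a measure $\sigma$ on $\M\times\M$, let $U^\sigma$ be defined like $U_k$, with $\sigma$ in place of $\beta_k$. Let $U_{-k}=\max\{0,\sup_{j\ne k}U_j\}$. The first lemma treats $\Vb(z)$ as a wage at which a community can hire producers of any type $z$. It says that hiring does not pay, even after consumers have reacted.

\begin{lemma}\label{lem:hire}
Fix $\ell\geq1$. Let $k=k_n$ be a new community, or an existing one with $m_k=O(\eps^d)$. Let $\sigma=\sigma_n$ be any measure on $\M\times\M$ of mass at most $\delta\eps^d$, and put
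$$G=\int_{B(\bar x,\ell\eps)}\Big[\max\{U_k+U^\sigma,U_{-k}\}-U-\alpha_kU^\sigma\Big]\rho\,dy .$$
Then the integrand is non-negative, and
$$G\le\int\big[\Vb(z)-V_k(x,z)\big]\,d\sigma+o(\eps^d).$$
\end{lemma}

\begin{proof}
The integrand is what consumer $y$ gains by revising her choice after $\sigma$ has been added to community $k$, so it is non-negative.

Fix a small $a>0$, and spread the $z$-coordinate of $\sigma$ uniformly over $B(z,a)$. This changes $U^\sigma$ by $O(a)$, and both sides of the inequality by $O(a\eps^d)$. As $a$ is arbitrary, it suffices to treat the spread measure. We may thus assume that the $z$-marginal of $\sigma$ is $\tau(z)\pi(z)\,dz$ with $\sup\tau=O(\eps^d)$.

Withdraw the fraction $\tau(z)$ from every activity of producer $z$, and add $\sigma$ to community $k$. For large $n$, the result $\beta'=\beta-\tau\beta+\sigma$ is a $\delta$-perturbation. Let $\alpha'$ be a best response to $\beta+\sigma$ inside $B(\bar x,\ell\eps)$, and let it equal $\alpha$ outside. Then
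$$\Wb(\alpha',\beta+\sigma)=W(\beta)+\int V_k\,d\sigma+G,\qquad
\Wb(\alpha,\tau\beta)\le\int\Vb\,d\sigma .$$
The allocations $\alpha$ and $\alpha'$ differ only on a set of volume $O(\eps^d)$. By~\eqref{eq:mass}, they differ only in communities $j$ of mass $O(\eps^d)$, and for these we have $|U^{\tau\beta_j}|\le\eps^{-d}m_j\sup\tau=O(\eps^d)$. Hence
$$\Wb(\alpha',\tau\beta)=\Wb(\alpha,\tau\beta)+O(\eps^{2d}).$$
The claim now follows from $\Wb(\alpha',\beta')\le W(\beta')\le W(\beta)+\theta_n\eps^d$. \qed
\end{proof}

We call a pair $(x,z)$ \emph{tight} if $\Vb_\infty(z)=F(x,z)$ and, with $q=q(x|z)$,
\begin{equation}\label{eq:tight}
\Vb_\infty(z')\ge\rho(x)\Big[v(q)+v'(q)\big(q(x|z')-q\big)\Big]\qquad\text{for all }z'.
\end{equation}
The right-hand side is what $z'$ would earn from the audience that is ideal for $z$. The tight pairs form a closed set. The next lemma shows that a regular point is either open to entry or held by a community with an ideal audience.

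\begin{lemma}\label{lem:local}
Let $\bar x$ be regular. Then either $\Vb_\infty(z)\ge F(\bar x,z)$ for all $z$, or there is a tight pair $(\bar x,\bar z)$ with $F(\bar x,\bar z)>0$.
\end{lemma}

\begin{proof}
Suppose first that $\sup_{B(\bar x,\eps)}U\to0$ along a subsequence. Apply Lemma~\ref{lem:hire} to a new community, with $\sigma$ a point mass of size $\delta\eps^d$ at $(\bar x,z)$. Here $U_k$, $\alpha_k$ and $V_k$ vanish, and $G=\eps^d(\delta F(\bar x,z)+o(1))$. This gives the first alternative.

Otherwise there is an $a>0$ such that, for all large $n$, some community $k=k_n$ satisfies $U_k(y_n)=U(y_n)\ge a$ at a point $y_n\in B(\bar x,\eps)$. Then $m_k\ge a\eps^d$, and $m_k=O(\eps^d)$ by~\eqref{eq:mass}. Fix $t\in(0,1]$ with $tm_k\le\delta\eps^d$ for all these $n$. Lemma~\ref{lem:regret}, applied to $t\beta_k$, gives
\begin{equation}\label{eq:noregret}
\int\big[\Vb-V_k\big]\,d\beta_k=o(\eps^d).
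\end{equation}

\emph{Step 1: rescaling.} Write $x=\bar x+\eps\xi$ and $y=\bar x+\eps w$, with $\eps\xi,\eps w\in[-\frac12,\frac12)^d$. We regard $\eps^{-d}\beta_k$ as a measure in $(\xi,z)$ on the compact space $(\R^d\cup\{\infty\})\times\M$. Along a subsequence it converges weakly to a measure $\nu$ of mass $m\ge a$. For every continuous function $\chi$ from this space to $[0,1]$, the functions $U^{\chi\beta_k}(\bar x+\eps w)$ then converge locally uniformly to
$$u^\chi(w)=\int\chi(\xi,z)\big[q(\bar x|z)f(|w-\xi|)-c\big]\,d\nu,$$
where $f(\infty)=0$. We write $u$ for $u^\chi$ with $\chi=1$.

By~\eqref{eq:mass}, the functions $U_{-k}(\bar x+\eps w)$ are uniformly bounded and uniformly Lipschitz on each ball. Along a further subsequence they converge locally uniformly to a function $u_0\ge0$, and $\alpha_k(\bar x+\eps w)$ converges weak-$*$ to a function $\bar\alpha$. Almost everywhere on $\{u<u_0\}$ we have $\bar\alpha=0$.

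Apply Lemma~\ref{lem:hire} with $\sigma=t\chi\beta_k$ and arbitrary $\ell$. By~\eqref{eq:noregret} we get $G=o(\eps^d)$. As the integrand of $G$ is non-negative, in the limit
\begin{equation}\label{eq:flat}
\max\{u+tu^\chi,u_0\}-\max\{u,u_0\}-t\bar\alpha u^\chi=0\qquad\text{a.e. in }\R^d.
\end{equation}

\emph{Step 2: the audience is a ball.} Let $\Omega=\{u\ge u_0\}$. This set is compact, because $u(w)\to-cm$ as $|w|\to\infty$. By~\eqref{eq:flat} and continuity, $u+tu^\chi\le u_0$ on the closure of its complement.

At a point $w\in\partial\Omega$ we have $u=u_0$, and therefore $u^\chi\le0$ and $u^{1-\chi}\le0$. The sum of these two numbers is $u=u_0\ge0$, so both vanish. Since $\chi$ is arbitrary,
\begin{equation}\label{eq:sphere}
q(\bar x|z)f(|w-\xi|)=c\qquad\text{for all }w\in\partial\Omega,\ (\xi,z)\in\supp\nu .
\end{equation}
A limit point of the rescaled $y_n$ lies in $\Omega$ and has $u\ge a$. As $u=0$ on $\partial\Omega$, it is an interior point. In particular $\partial\Omega$ is not empty.

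Take any $(\xi,z)\in\supp\nu$. By~\eqref{eq:sphere}, $\xi$ is finite and $\partial\Omega$ lies in a sphere around $\xi$. A compact set with non-empty interior whose boundary lies in a sphere is the ball bounded by that sphere. Thus $\Omega$ is a ball, say with center $\bar\xi$ and radius $r>0$. All points of $\supp\nu$ have $\xi=\bar\xi$ and $q(\bar x|z)=\bar q$, where $\bar q=c/f(r)>c/f(0)$.

It follows that $u(w)=m(\bar qf(|w-\bar\xi|)-c)$, which is positive inside $\Omega$. For $\chi=1$, Eq.~\eqref{eq:flat} reads $tu(1-\bar\alpha)=0$ on $\Omega$. So $\bar\alpha$ is the indicator function of $\Omega$.

\emph{Step 3: the utilities of the producers.} All but a mass $o(\eps^d)$ of $\beta_k$ has $|\xi-\bar\xi|\le1$. For large $n$ we thus have $U_k<0$, and so $\alpha_k=0$, wherever $|w-\bar\xi|>2$. Consequently
$$V_k(\bar x+\eps\xi,z)\to\rho(\bar x)\int_\Omega\big[q(\bar x|z)f(|w-\xi|)-c\big]\,dw,$$
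uniformly in $z$ and in bounded $\xi$. At $\xi=\bar\xi$ the limit equals
$$\rho(\bar x)\big[v(\bar q)+v'(\bar q)(q(\bar x|z)-\bar q)\big].$$
This is at most $\Vb_\infty(z)$ for every $z$. By~\eqref{eq:noregret}, equality holds at each $\bar z$ with $(\bar\xi,\bar z)\in\supp\nu$. There its value is $\rho(\bar x)v(\bar q)=F(\bar x,\bar z)>0$, so $(\bar x,\bar z)$ is tight. \qed
\end{proof}

It remains possible that a topic is held by the wrong producers. The next lemma rules this out almost everywhere. Such producers would like to move in some direction, and they can be held back only if the audiences in that direction are adapted to quite different abilities. Ability is a single bounded number, and it cannot vary that quickly on a set of positive measure.

\begin{lemma}\label{lem:sorting}
For almost every $x$ we have $\Vb_\infty(Z(x))\ge\Ft(x,Z(x))$.
\end{lemma}

\begin{proof}
Represent tight pairs in $\R^d\times\R^d$ in such a way that $|x-z|=\|x-z\|$. By Lemma~\ref{lem:local} and Lemma~\ref{lem:F}~a), it suffices to show that for almost every $x$, all tight pairs $(x,z)$ satisfy $\nabla_x\Ft(x,z)=0$.

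By the theorems of Rademacher, Lusin and Egorov, the cube $[0,1]^d$ is covered up to a null set by countably many compact sets $E$ on which $\nabla\rho$ is continuous and the first-order expansion of $\rho$ holds uniformly. Fix such an $E$, a signed coordinate vector $e$, and a rational $a>0$. Let $P$ be the compact set of tight pairs with $x\in E$ and $e\cdot\nabla_x\Ft(x,z)\ge a$. We have to show that the projection of $P$ to the first coordinate is null.

Let $(x,z)$ and $(x',z')$ be in $P$, with $x'=x+te$ and $t\ge0$. Put $q=q(x|z)$, $q'=q(x'|z')$ and $\Delta=t+|q-q'|$. Then $q(x'|z)-q'=O(\Delta)$. Using~\eqref{eq:tight} for the pair $(x',z')$, and the uniform continuity of $v'$, we obtain
\begin{align*}
\Ft(x,z)=\Vb_\infty(z)&\ge\rho(x')\big[v(q')+v'(q')(q(x'|z)-q')\big]\\
&\ge\Ft(x',z)-o(\Delta)\ \ge\ \Ft(x,z)+at-o(\Delta).
\end{align*}
The error terms are uniform over $P$. So $at\le\Delta\,\omega(\Delta)$, where $\omega$ is a non-decreasing function with $\omega(0+)=0$.

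Choose $s_0>0$ with $\omega(2s_0)\le a/2$, and let $0<s\le s_0$. If $t\le s_0$ and $|q-q'|\le s$, the inequality first gives $t\le s$, and then $t\le2s\,\omega(2s)/a$.

Now take a segment of length $s_0$ parallel to $e$, and sort the pairs of $P$ above it into $\lceil1/s\rceil$ classes according to the value of $q\in[0,1]$. The points $x$ of each class form a set of diameter at most $2s\,\omega(2s)/a$. Letting $s\to0$, we see that the projection of $P$ meets the segment in a set of length zero. Fubini's theorem completes the proof. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with part b), from which the other parts follow. For use in Appendix~\ref{app:policy}, we prove it when either $\rho$ is $C^1$, or $\rho$ is Lipschitz and the image of $\pi\,dz$ under $X$ is absolutely continuous.

\medskip\noindent\emph{Part b).} Let $\Vb_\infty$ be any subsequential limit of $\Vb_n$. Given $z$, let $x$ maximize $\Ft(\cdot,z)$. If $\rho$ is differentiable at $x$ and the inequality of Lemma~\ref{lem:sorting} holds at $x$, then $z=Z(x)$, and so
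$$\Vb_\infty(z)\ge\Ft(x,z)=F^*(z).$$
If $\rho$ is $C^1$, then $Z$ is continuous, so that inequality holds at every $x$. Under the other hypothesis, the maximizer avoids the exceptional null set for almost every $z$. In both cases $\Vb_\infty=F^*$, since these functions are continuous. Hence $\Vb_n\to F^*$ uniformly.

Lemma~\ref{lem:regret} with $\beta^-=\delta\eps^d\beta$ gives
$$0\le\int\Vb_n\pi\,dz-W(\beta^n)\le\theta_n/\delta,$$
so $W(\beta^n)\to W^*$. By~\eqref{eq:bilinear} and Lemma~\ref{lem:F}~c), every structure satisfies
\begin{equation}\label{eq:upper}
W(\beta)\le\sum_{k\ge1}\int F_\eps\,d\beta_k\le W^*+O(\eps).
\end{equation}
Any weak limit $\gamma$ of $\gamma_n$ therefore has $\int F\,d\gamma=W^*$, and its $z$-marginal is at most $\pi\,dz$. As $F\le F^*$ and $F^*>0$, this marginal equals $\pi\,dz$, and $\gamma$ is concentrated on the graph of $X$. Now let
$$\widehat U_n(y)=\eps^{-d}\int\big(q(x|z)p(x|y)-c\big)_+\,d\gamma_n\ \ge\ U_n(y).$$
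The description of $\gamma$ shows that $\widehat U_n\,dy\to\mu$. Moreover,
$$\int(\widehat U_n-U_n)\rho\,dy=\int F_\eps\,d\gamma_n-W(\beta^n)\to0 .$$
Hence $U_n\,dy\to\mu$.

\medskip\noindent\emph{Part a).} By Proposition~\ref{prop:exist} and part b), every $(x,z)\in\supp\beta_k$ with $k\ge1$ satisfies
$$F(x,z)\ge V_k(x,z)-O(\eps)=\Vb_n(z)-O(\eps)\ge F^*(z)-o(1),$$
with errors that are uniform. The continuous function $F^*(z)-F(x,z)$ has a positive lower bound on the compact set of pairs in which $x$ is at distance at least $\eta/2$ from $S$. So for large $n$, all topics that are produced lie within $\eta/2$ of $S$. A consumer at distance at least $\eta$ from $S$ then has $U_k(y)=-c\,\eps^{-d}m_k\le0$ for every $k$.

\medskip\noindent\emph{Part c).} Let $x$ be $a$-strict, with corresponding producer $z$. Suppose that $U=0$ on $B(x,\ell'\eps)$, where $\ell'>1$. Topics within $(\ell'-1)\eps$ of $x$ then give $z$ at most zero in every community. By Lemma~\ref{lem:F}~c), the remaining topics give her at most
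$$F_\eps(x,z)-a(\ell'-1)^2\eps^2+O(\eps^2).$$
If $\ell'$ is a large enough constant, it follows that $\Vb(z)<F_\eps(x,z)$.

Let a small mass of producers near $z$ found a community on topic $x$. Let it be joined by the consumers with $q(x|z)p(x|y)>c$, all of whom were excluded. By continuity these producers earn more than before, so $W$ increases by~\eqref{eq:bilinear}. This contradicts stability.

Hence $U_k(y)>0$ for some $k$ and some $y\in B(x,\ell'\eps)$. There is then a point $(x',z')\in\supp\beta_k$ with $\|x'-y\|\le\eps$. For large $n$,
$$\tfrac12\min F^*\le\Vb(z')=V_k(x',z')\le\eps^{-d}\int_{B(x',\eps)}\alpha_k\rho\,dy .$$
This proves c) with $\ell=\ell'+2$ and $c_1=\frac12\min F^*$. \qed

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

We work with $\psi=\log\rho$ in the Banach space $C^1(\M)$. For an integer $m\ge1$, let $T_m(\psi)$ be the compact set of points $x$ with
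$$\psi(x+u)\le\psi(x)+\nabla\psi(x)\cdot u+m|u|^2\qquad\text{for all }|u|\le1 .$$
If $x\in S$ and $w=x-Z(x)$, then $\psi(x+u)-\psi(x)\le C_R(w+u)-C_R(w)$ and $\nabla C_R(w)=\nabla\psi(x)$. These points $w$ lie in a compact subset of the domain of $C_R$, and $\nabla C_R$ is locally Lipschitz by Lemma~\ref{lem:phi}. So for each $R$ we have $S\subseteq T_m(\psi)$ for all large $m$.

Let $\mathcal O_m$ be the set of $\psi$ for which $T_m(\psi)$ has volume less than $1/m$. If $\psi_j\to\psi$ in $C^1$, then $T_m(\psi_j)$ eventually lies in any given neighborhood of $T_m(\psi)$. Thus $\mathcal O_m$ is open.

To see that it is dense, let $\psi$ be smooth, and put
$$\psi_j(x)=\psi(x)+h_j(x_1),\qquad h_j(t)=j^{-3/2}\big(1-h(jt)\big).$$
Here $h\ge0$ is a fixed smooth function of period one that vanishes exactly at the integers. Then $\psi_j\to\psi$ in $C^1$. At a point $x\in T_m(\psi_j)$ we have
$$h_j(x_1+t)\le h_j(x_1)+h_j'(x_1)t+Ct^2\qquad\text{for }|t|\le1,$$
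where $C$ does not depend on $j$. Choose $|t|\le1/j$ such that $j(x_1+t)$ is an integer and $h_j'(x_1)t\le0$. This gives $h(jx_1)\le Cj^{-1/2}$. Hence the volume of $T_m(\psi_j)$ tends to zero.

For $\psi$ in the residual set $\bigcap_m\mathcal O_m$, the set $S$ is null for every $R$. It is also compact, so the volume of its $\eta$-neighborhood tends to zero with $\eta$. The second claim now follows from Theorem~\ref{thm:main}~a). \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

We again write $\psi=\log\rho$.

\medskip\noindent\emph{Part a).} The function $\varphi$ is non-increasing, and it is strictly decreasing on $[0,s_*]$. So $F_R^*(z)$ is non-decreasing in $R$. If $\nabla\rho(z)\ne0$, then $z$ is not a maximizer of $F_R(\cdot,z)$, and $F_R^*(z)$ is strictly increasing. Such points $z$ form a non-empty open set.

\medskip\noindent\emph{Part b).} By Lemma~\ref{lem:phi}, the function $C_R(u)-\kappa|u|^2/(2R^2)$ is convex. Let $R$ be so small that $\nabla^2\psi\le(\kappa/R^2-2)I$ everywhere. For any $x$ and $z=Z(x)$, the function $\log\Ft(\cdot,z)$ is then strongly concave and has a critical point at $x$. So
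$$\Ft(x',z)\le\Ft(x,z)\,e^{-|x'-x|^2}\qquad\text{for all }x'\in\R^d.$$
Maximizing over the representatives of $x'$ gives $F(x',z)\le F(x,z)e^{-\|x'-x\|^2}$. Hence all points are $a$-strict, with a common $a>0$. It remains to pack the given ball with disjoint balls of radius $\ell\eps$ and to apply Theorem~\ref{thm:main}~c).

\medskip\noindent\emph{Part c).} As $R\to\infty$, the function $F_R(x,z)$ converges uniformly to $\varphi(0)\rho(x)$, which proves the first claim. If $x$ maximizes $F_R(\cdot,z)$, then
$$|\nabla\psi(x)|=\frac1R\,K'\Big(\frac{\|x-z\|}{R}\Big)=O(R^{-2}).$$
If the global maximizers of $\rho$ are non-degenerate, there are finitely many of them, and $x$ must lie within $O(R^{-2})$ of one.

\medskip\noindent\emph{Part d).} Let $H_R$ be the convex conjugate of $C_R$. It is a radial $C^1$ function, and its radial derivative at radius $t$ is $R\,(K')^{-1}(Rt)$. Fix $x$, and put $\zeta_0=\nabla\psi(x)$ and $w=\nabla H_R(\zeta_0)=x-Z(x)$. By Lemma~\ref{lem:F}~a), we have $x\in S_R$ if and only if
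\begin{equation}\label{eq:test}
\psi(x+u)-\psi(x)-\zeta_0\cdot u\le D_R(u)\qquad\text{for all }u\in\R^d,
\end{equation}
where
\begin{align*}
D_R(u)&=C_R(w+u)-C_R(w)-\zeta_0\cdot u\\
&=\sup_\zeta\Big\{\zeta\cdot u-\big[H_R(\zeta_0+\zeta)-H_R(\zeta_0)-\nabla H_R(\zeta_0)\cdot\zeta\big]\Big\}.
\end{align*}
The left-hand side of~\eqref{eq:test} does not depend on $R$. If $H_{R'}-H_R$ is convex, then the term in square brackets is at least as large for $R'$ as for $R$. In that case $D_{R'}\le D_R$, and so $S_{R'}\subseteq S_R$.

By hypothesis, $1/K'=\varphi/|\varphi'|$ is convex and decreasing. Its inverse $Q(\tau)=(K')^{-1}(1/\tau)$ is therefore convex. The radial derivative of $H_{R'}-H_R$ at radius $t=1/\tau$ equals
$$R'Q(\tau/R')-RQ(\tau/R).$$
This expression is locally Lipschitz in $\tau$, with derivative $Q'(\tau/R')-Q'(\tau/R)\le0$ almost everywhere. So the radial derivative is non-decreasing in $t$. It vanishes at $t=0$, and hence $H_{R'}-H_R$ is convex.

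For the example, put $A=1-c/(f_0g_0)$ and $B=1+dc/(f_0g_0)$. The value $v(q)$ is the volume of a cone of height $qf_0-c$ and radius $1-c/(qf_0)$. So for $s^2<A$, the function $\varphi(s)$ is proportional to $(A-s^2)^{d+1}/(1-s^2)^d$, and
$$\frac2{K'(s)}=\frac{(A-s^2)(1-s^2)}{s(B-s^2)}
=\frac A{Bs}-s+\frac{(B-A)(B-1)}B\cdot\frac s{B-s^2}.$$
Since $0<A<1<B$, each term on the right is convex on $(0,\sqrt A)$. \qed

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

By hypothesis, $\Phi(x,z)=\varphi(\|x-z\|/R)$ is positive on $\M\times\M$, so $\log\Phi$ is Lipschitz. For a positive continuous function $w$ on $\M$, let
$$w^*(z)=\max_xw(x)\Phi(x,z),\qquad J(w)=\frac{\int w^*\pi\,dz}{\int w\,dy}.$$
We will take $b=w/\rho$, where $w$ minimizes $J$.

We first show that a minimizer exists. The function $\widehat w(x)=\min_zw^*(z)/\Phi(x,z)$ satisfies $\widehat w\ge w$ and $\widehat w^{\,*}=w^*$. So $J(\widehat w)\le J(w)$. Moreover, $\log\widehat w$ has a Lipschitz constant that depends only on $\Phi$. As $J$ is invariant under scaling, the Arzel\`a--Ascoli theorem gives a positive Lipschitz minimizer $w$. We scale it so that $\int w\,dy=\int\rho\,dy$, and we put $\lambda=J(w)$.

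Define $X$ and $\mu$ with $w$ in place of $\rho$, and let $h$ be continuous. At every $z$ where the maximizer $X(z)$ is unique, the function $t\mapsto(w+th)^*(z)$ has derivative $h(X(z))\Phi(X(z),z)$ at $t=0$. By Lemma~\ref{lem:F}~b) this holds for almost every $z$, and the difference quotients are bounded. Since $J(w+th)$ is minimal at $t=0$, we obtain
$$\int h\,d\mu=\lambda\int h\,dy .$$
Thus $\mu=\lambda\,dy$. As $\Phi$ has a positive lower bound, the image of $\pi\,dz$ under $X$ is absolutely continuous.

The game with weight $b$ is the game with the Lipschitz density $w$. The version of Theorem~\ref{thm:main}~b) proved in Appendix~\ref{app:main} therefore applies, and it gives $U_n\,dy\to\lambda\,dy$. The total reward of the producers is $\int U_nw\,dy$, and the total utility of the consumers is $\int U_n\rho\,dy$. Both converge to $\lambda\int\rho\,dy$. This proves a).

For b), apply~\eqref{eq:upper} with the density $w$. It shows that every structure satisfies
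$$\int Uw\,dy\le\int w^*\pi\,dz+O(\eps)=\lambda\int w\,dy+O(\eps).$$
Passing to the limit gives $\lambda'\int w\,dy\le\lambda\int w\,dy$. \qed

\end{document}
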